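\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\df}{\textit}
\newcommand{\no}{\overline}
\newcommand{\bl}{B_l}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\upto}[2]{\binom{#1}{\le #2}}

\spnewtheorem*{corollary*}{Corollary}{\upshape\bfseries}{\itshape}

\begin{document}

\title{Tight Bounds on Checking Tests\\for Read-Once Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\authorrunning{\quad}
\titlerunning{\quad}

\maketitle

\begin{abstract}
Let $f$ be read-once over a basis $B$ and depend on all its $n$ variables.
A checking test for $f$ is a set of input vectors on which no other read-once
function over $B$ agrees with $f$. Chistikov proved that $2^l \binom{n}{l}$
vectors suffice if the functions in $B$ have arity at most $l$.
We lower this bound to $\sum_{i=0}^{l} \binom{n}{i}$, which is the exact
worst-case value for the basis of all $l$-variable functions.
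For $l \ge 3$ and $n \ge l + 2$, it is attained only by the disjunction,
up to negations. We also show that the exponent $l$ drops to $l - 1$ unless
$B$ contains one specific function, again up to negations, and to
$\lfloor l/2 \rfloor$ if $B$ is unate. Both exponents are best possible.

\keywords{read-once Boolean function, checking test, Shannon function,
teaching dimension, modular decomposition, unate function.}
\end{abstract}

\section{Introduction}
\label{s:intro}

Fix a set $B$ of Boolean functions, called a \df{basis}. The functions
\df{read-once} over $B$ are those computed by formulae over $B$ that use
each variable at most once.

Suppose that $f$ is such a function and that all its $n$ variables are relevant.
A set of input vectors is a \df{checking test} for $f$ if every other read-once
function of these variables, whether or not it depends on all of them, differs
from $f$ somewhere on this set. We write $T_B(f)$ for the least size of a checking
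test, and $T_B(n)$ for the maximum of $T_B(f)$ over all such $f$.

Let $\bl$ consist of all functions of at most $l$ variables.
Chistikov~\cite{ch12} proved that $T_{\bl}(n) \le 2^l \binom{n}{l}$ for $n \ge l$.
This exceeds the lower bound given by the disjunction by a factor tending to $2^l$.
In this paper we close the gap. For all $l \ge 3$ and all $n$ we prove that
\begin{equation*}
    T_{\bl}(n) = \upto{n}{l}, \qquad \text{where} \quad
    \upto{n}{l} = \sum_{i = 0}^{l} \binom{n}{i}.
\end{equation*}
Moreover, if $n \ge l + 2$, then the maximum is attained only by
$x_1 \lor \ldots \lor x_n$, up to negating the inputs and the output
(Theorem~\ref{t:main}).

For an arbitrary basis $B \subseteq \bl$, the result of~\cite{ch12} gives
$T_B(n) = O(n^l)$. We show that this exponent is due to a single function,
\begin{equation*}
    \nu_l = (x_1 \land \ldots \land x_l) \lor (\no x_1 \land \ldots \land \no x_l).
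\end{equation*}
If $B$ does not contain $\nu_l$, up to negations, then $T_B(n) = O(n^{l - 1})$
(Theorem~\ref{t:gap}). If all functions in $B$ are unate, then
$T_B(n) = O(n^{\lfloor l/2 \rfloor})$ (Theorem~\ref{t:unate}).
Neither exponent can be lowered.

Our tests are built one variable at a time. At each step, $O(n)$ vectors
force any remaining alternative to differ from $f$ in just one gate of arity
at most $l$. This structural fact underlies all three theorems.

\section{Background and Related Work}

The testing problem was posed by Voronenko~\cite{v02}. In test theory, $T_B(n)$
is known as the \df{Shannon function} for test length. In learning theory,
a checking test is a teaching set in the sense of Goldman and Kearns~\cite{gk}.

For the binary basis, the equality $T_{B_2}(n) = \upto{n}{2}$ is due to
Voronenko~\cite{v02} and Ryabets~\cite{r07}; see the account in~\cite{v09}.
Our main theorem extends it to every arity. For larger bases,
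Voronenko~\cite{v07} proposed the \df{relevance hypercube method}: for each
set of $l$ variables, test $f$ on a subcube where it depends on all of them,
provided there is one. Chistikov~\cite{ch12} proved that this always yields
a checking test, and noted that a weaker bound $O(n^{l + 1})$ is implicit in
the work of Bshouty, Hancock and Hellerstein~\cite{bhh}. We know of no earlier
improvement on the bound of~\cite{ch12} for $l \ge 3$. The use of the disjunction
for lower bounds goes back to Voronenko~\cite{v07,v08}; the new content of
Theorems~\ref{t:main} and~\ref{t:gap} lies in the upper bounds.

Linear bounds are known for several unate bases: for $\{\land, \lor, \neg\}$~\cite{v05},
for its extension by the three-variable median~\cite{kaf}, and for its extension by
all unate weakly read-multiple functions~\cite{vk}. These results cover all unate
bases of arity at most three. Theorem~\ref{t:unate} deals with all higher arities,
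and shows that linearity fails from arity four on.

We borrow three ideas. Subcubes on which a function keeps all its variables
come from~\cite{v07}. Our admissible sets are a special case of the conservative
sets of~\cite{ch12}. Recovering a read-once function by adding variables one
by one appears, for $\{\land, \lor, \neg\}$, in a learning algorithm
of Voronenko~\cite{v09}. The main theorem of~\cite{ch12} is not used in our proofs.

\section{Basic Definitions}
\label{s:def}

We write $X + z$ for $X \cup \{z\}$ and $X - z$ for $X \setminus \{z\}$. Two sets
\df{overlap} if they intersect and neither contains the other. Constants hidden
in asymptotic notation depend on $l$ only.

A \df{projection} of a function is obtained by fixing some of its variables.
Two functions are \df{similar} if one can be turned into the other by renaming
variables bijectively and negating some inputs and possibly the output.
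A function is \df{unate} if it is similar to a monotone one. A basis is
\df{closed} if it is closed under projections and similarity.

A nonempty set $U$ of variables is a \df{module} of $f$ if $f = G(u(U), Z)$,
where $Z$ is the set of the remaining variables. If $f$ depends on all its
variables, then the \df{inner function} $u$ is unique up to negation.
Singletons and the set of all variables are \df{trivial} modules. A function of
at least three variables with no other modules is \df{prime}. We often use the
following fact: if $U$ is a module of $f$, and a projection of $f$ has the set of
variables $Y$, then $U \cap Y$ is either empty or a module of this projection.

A \df{tree} of a function is a formula for it of the following form. The leaves
are literals of distinct variables. Every internal node has at least two children
and is either a \df{prime node}, labeled with a prime function, or a
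\df{symbol node}, labeled with $\land$, $\lor$ or $\oplus$ of any arity.
Adjacent symbol nodes have different labels. If a function is read-once over $\bl$
and depends on all its variables, then decomposing its gates and merging
equal symbols gives a tree whose prime nodes have arity at most $l$.
The \df{neutral value} is $1$ for $\land$, and $0$ for $\lor$ and $\oplus$.

We identify leaves with their variables and denote by $L(v)$ the set of leaves
in the subtree rooted at $v$. A node $v$ \df{meets} a set $X$ if
$L(v) \cap X \ne \emptyset$. A \df{union of children} of $v$ is the union of
the sets $L(w)$ over a nonempty set of children $w$ of $v$.

\section{The Extension Method}
\label{s:method}

Let $B \subseteq \bl$ be closed, and let $f$ be read-once over $B$ and depend on
all its variables. Suppose that the projection $F = f|_{x = c}$ depends on all the
remaining variables, and denote their set by $V$.

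A \df{rival} is a function $g \ne f$ that is read-once over $B$ and satisfies
$g|_{x = c} = F$. A set $D \subseteq \{0, 1\}^V$ \df{detects} $g$ if
$f|_{x = \no c}$ and $g|_{x = \no c}$ differ somewhere on $D$. Placing a checking
test for $F$ in the subcube $x = c$ and the set $D$ in the subcube $x = \no c$,
we obtain
\begin{equation}
\label{e:step}
    T_B(f) \le T_B(F) + |D| \qquad \text{whenever $D$ detects all rivals.}
\end{equation}
A suitable pair $x, c$ always exists, by the following well-known fact
(cf.~\cite{davies}).

\begin{proposition}
\label{p:var}
    If $h$ depends on all its variables, of which there are at least two, then some
    projection $h|_{x = c}$ depends on all variables other than $x$.
\end{proposition}

\begin{proof}
Choose $h' = h|_{x = c}$ with the largest number of relevant variables. If
$z \ne x$ is irrelevant to $h'$, then it is relevant to $h|_{x = \no c}$, so
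$h|_{x = \no c,\, z = c'} \ne h'$ for some $c'$. Then $h|_{z = c'}$ depends on $x$
and on all variables relevant to $h'$, a contradiction.
\qed
\end{proof}

\noindent
Consider a rival $g$ that depends on $x$, and hence on all variables. Take a
read-once formula for $g$ over $B$ and absorb all constant subformulae and unary
gates into adjacent gates. Singling out the gate that reads $x$, we get
\begin{equation}
\label{e:g}
    g = G\bigl(k(x, u_1(U_1), \ldots, u_m(U_m)),\, Z\bigr),
    \qquad k \in B, \quad 1 \le m \le l - 1.
\end{equation}
The disjoint nonempty sets $U_1, \ldots, U_m$ are called \df{classes}, and their
union is denoted by $U$. Each class is a module of both $g$ and $F$, and $U$ is a
module of $F$.

\section{Assumptions and Notation}
\label{s:notation}

From now on $l \ge 3$ and $f$ has $n > l$ variables. Put $d = l - 1$ and $N = n - 1$.

Fix a tree of $f$ and an internal node $b$ all of whose children are leaves.
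If $b$ is a prime node, choose $x \in L(b)$ and $c$ by applying
Proposition~\ref{p:var} to the function computed at $b$. If $b$ is a symbol node,
take any $x \in L(b)$ and let $c$ give its literal the neutral value.
In both cases $F = f|_{x = c}$ depends on all $N$ variables in $V$, and
$S = L(b) - x$ is a module of $F$.

Let $\tree$ be a tree of $F$ with prime nodes of arity at most $l$. If $b$ is a
symbol node, we obtain $\tree$ by deleting the leaf $x$, and replacing $b$ with its
remaining child if only one is left. In this case $S$ is the set of leaves of a node
of $\tree$, which we also call $b$. The phrases ``$b$ is a prime node'' and
``$b$ is a symbol node'' always refer to the tree of $f$. All other nodes belong
to $\tree$ unless stated otherwise.

Fix a variable $y \in S$. Declare one child of each internal node \df{principal},
so that the path from the root to $y$ follows principal children. Let $\pi(v)$ be the
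leaf reached from $v$ along principal children. Give each node a \df{rest value}
as follows. The children of a symbol node get its neutral value. The non-principal
children of a prime node get values under which its label depends on the principal
input. All remaining nodes get $0$.

For each node $w$ we define a pair $E_w$ of assignments to $L(w)$ that differ only
in $\pi(w)$ and give different values to $w$. The one that gives $w$ its rest value
is denoted by $\rho_w$. For a leaf, $E_w$ consists of both assignments. For an
internal node with principal child $w_1$, it consists of the assignments that lie
in $E_{w_1}$ on $L(w_1)$ and equal $\rho_{w'}$ on $L(w')$ for every other child $w'$.

For a nonempty $X \subseteq V$, let $H_X \subseteq \{0, 1\}^V$ be the subcube
obtained by assigning $\rho_w$ to $L(w)$ whenever $w$ does not meet $X$ but its
parent does. Its free variables are exactly those in $X$. The same substitution
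turns $F$, $f$ and a rival $g$ into projections $F_X$, $f_X$ and $g_X$. The last two
are functions of $X + x$, and $H_X$ detects $g$ iff $f_X \ne g_X$.
We call $X$ \df{admissible} if, for every prime node, either all its children
meet $X$ or none of its non-principal children does.

Finally, we define $O(n)$ sets of at most $l$ variables each, called \df{probes}.
\begin{enumerate}
\item If $b$ is a prime node, the probes are $S$ and all sets $S - z + \pi(w)$,
    where $z \in S$ is a child of a symbol node and $w$ is a sibling of $z$ that
    does not meet $S$.
\item If $b$ is a symbol node, then $\{y\}$ is a probe. If $b$ has a parent $v$,
    there are also \df{outer} probes. For a symbol node $v$, these are the sets
    $\{y, \pi(w)\}$, where $w$ is a sibling of $b$. For a prime node $v$, the only
    outer probe consists of the leaves $\pi(w)$ for all children $w$ of $v$.
\end{enumerate}

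\section{Some Observations}

Our first tool is the classical description of modules, which goes back to
Ashenhurst~\cite{ash} and Kuznetsov~\cite{kuzn}; see also~\cite{bioch}.

\begin{proposition}
\label{p:mod}
    The modules of a function given by a tree are exactly the sets $L(v)$ and
    the unions of children of symbol nodes. In particular, no module overlaps a
    set $L(v)$, and two overlapping modules are unions of children of the same
    symbol node.
\end{proposition}

\noindent
Next, some modules of $F$ survive the addition of a variable.

\begin{proposition}
\label{p:ext}
    Let $g$ be a rival of the form~\eqref{e:g}, and let $W$ be a module of $F$.
    If $W \cap U = \emptyset$, then $W$ is a module of $g$.
    If $W \supseteq U$, then $W + x$ is a module of $g$.
\end{proposition}

\begin{proof}
The function $k(c, u_1, \ldots, u_m)$ takes both values. Hence there is a map $\theta$
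from assignments to $U + x$ to assignments to $U$ such that $g = F(\theta(U + x), Z)$.
Substitute $\theta$ into the decomposition of $F$ given by $W$.
\qed
\end{proof}

\noindent
The last observation supplies relevance hypercubes for $F$.

\begin{proposition}
\label{p:adm}
    \textup{(a)} If $X$ is admissible, then $F_X$ depends on all variables in $X$.

    \textup{(b)} If a module $U \ni y$ of $F$ is partitioned into modules
    $U_1, \ldots, U_m$, then some admissible set $X \ni y$ consists of one
    variable from each $U_i$.
\end{proposition}

\begin{proof}
(a) Consider an internal node that meets $X$. After its children that do not meet $X$
receive their rest values, its label still depends on all other children. The claim
follows by induction from the leaves.

(b) For each $i$ choose a node $w_i$ such that $L(w_i) \subseteq U_i$ and $L(w_i)$ is
maximal with this property. If $y \in U_i$, choose it so that $y \in L(w_i)$, which gives
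$\pi(w_i) = y$. Put $X = \{\pi(w_1), \ldots, \pi(w_m)\}$, and let $v$ be a prime node
meeting $X$. We use Proposition~\ref{p:mod}. If $U \subsetneq L(v)$, then $U$ lies below
one child of $v$, and this child is principal because $y \in U$. Otherwise
$L(v) \subseteq U$. If $L(v) \subseteq U_i$ for some $i$, then $v$ lies on the path from
$w_i$ to $\pi(w_i)$, so only its principal child meets $X$. If not, every $U_i$ that
intersects $L(v)$ is a proper subset of $L(v)$ and lies below a single child.
Then each child contains a whole set $U_i$ and so meets $X$.
\qed
\end{proof}

\noindent
Applying (b) to the partition into singletons shows that $S$ is admissible.
If $b$ is a symbol node, then all probes and all nonempty subsets of $S$ are
admissible, directly from the definition.

\section{Auxiliary Lemmas}
\label{s:lemmas}

We say that a rival \df{passes the probes} if it is not detected by $H_X$ for any
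probe $X$. The first lemma shows that such a rival differs from $f$ in one gate only.

\begin{lemma}
\label{l:local}
    A rival $g$ that passes the probes has the form~\eqref{e:g}, where
    either $S$ is a union of classes, or $b$ is a symbol node and $U \subseteq S$.
    Moreover, with the same $G$ and $u_i$ and some $\varphi \ne k$,
    \begin{equation}
    \label{e:f}
        f = G\bigl(\varphi(x, u_1(U_1), \ldots, u_m(U_m)),\, Z\bigr).
    \end{equation}
\end{lemma}

\begin{proof}
First let $b$ be a prime node, so that $|S| \ge 2$. Since $F_S$ is not constant,
$g_S = f_S$ is similar to the label of $b$, and hence prime. In particular, $g$ depends on $x$
and has the form~\eqref{e:g}. If $U \cap S = \emptyset$, then $S$ is a nontrivial module of
$g_S$ by Proposition~\ref{p:ext}, which is impossible. So the module $(U \cap S) + x$
of $g_S$ has at least two elements, and this forces $S \subseteq U$. Similarly, each
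set $U_i \cap S$ has at most one element.

Suppose that $U_i \cap S = \{z\} \ne U_i$. Then $U_i$ and $S$ overlap, so both are
unions of children of one symbol node. The leaf $z$ is a child of this node. Let $w$
be another child with $L(w) \subseteq U_i$, and consider the probe $X = S - z + \pi(w)$.
The subcubes $H_S$ and $H_X$ coincide outside $U_i$. The function $u_i$ becomes a literal
of $z$ on $H_S$ and a literal of $\pi(w)$ on $H_X$. Hence $g_X$ is similar to $g_S$ and
is prime. But $f_X$ has the nontrivial module $S - z + x$, contrary to $f_X = g_X$.

Thus $S$ is a union of singleton classes. As in the proof of Proposition~\ref{p:ext},
$f$ arises from $F$ by substituting functions of $S + x$ for the variables in $S$.
Making this substitution in $F = G(k(c, u_1, \ldots, u_m), Z)$ gives~\eqref{e:f}.

Now let $b$ be a symbol node with label $\circ$. Since $g_{\{y\}} = f_{\{y\}}$ depends
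on $x$, the rival again has the form~\eqref{e:g}. Suppose that $U \not\subseteq S$.
Then $b$ has a parent $v$. For each outer probe $X$, the function $g_X = f_X$ or its negation
has a tree with two internal nodes, labeled like $b$ and $v$. By Proposition~\ref{p:mod},
\begin{equation}
\label{e:only}
    \text{the only nontrivial module of $g_X$ is $\{x, y\}$.}
\end{equation}

If $U \cap L(v) = \emptyset$, then $L(v)$ is a module of $g$ by Proposition~\ref{p:ext}.
So $X$ is a module of $g_X$, contradicting~\eqref{e:only}. If
$U \subseteq L(v) \setminus S$, define a module $W \supseteq U$ of $F$ as follows:
$W = L(v) \setminus S$ if $v$ is a symbol node, and $W = L(w)$ for a suitable sibling $w$
of $b$ if $v$ is a prime node. Then $W + x$ is a module of $g$. An outer probe $X$ has
exactly one variable $z$ in $W$, and $z \ne y$. The module $\{x, z\}$ of $g_X$ again
contradicts~\eqref{e:only}.

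Since $U$ overlaps neither $L(v)$ nor $S = L(b)$, it follows that $S \subsetneq U$.
A class that properly contains $S$ would, by Proposition~\ref{p:mod}, contain an outer
probe $X$, making $X$ a module of $g_X$. So every class that intersects $S$ lies in
$S$, and $S$ is a union of classes.

Whether or not $U \subseteq S$, some class $U_i$ therefore lies in $S$. Up to negation,
$u_i$ is obtained by applying $\circ$ to the literals of $U_i$. Adding the literal of $x$
to them turns $F$ into $f$. In other words, $f$ arises from $F$ by replacing $u_i$ with a
function of $x$ and $u_i$, which gives~\eqref{e:f}. In both cases $\varphi \ne k$,
because $f \ne g$.
\qed
\end{proof}

\begin{lemma}
\label{l:detect}
    Let a rival $g$ pass the probes. Then there is a set $X$, consisting of one
    variable from each class, such that $H_X$ detects $g$ and $g_X$ is similar to $k$.
    Furthermore, either $y \in X$, or $b$ is a symbol node and $U \subseteq S - y$.
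\end{lemma}

\begin{proof}
If $y \in U$, take $X$ from Proposition~\ref{p:adm}(b). Otherwise, by Lemma~\ref{l:local},
$b$ is a symbol node and $U \subseteq S - y$, so any choice of $X$ is admissible.
In both cases $F_X$ depends on all variables in $X$. Hence, on $H_X$, each $u_i$ becomes
a literal and $G$ becomes a literal of its first argument. Now compare~\eqref{e:g}
with~\eqref{e:f}.
\qed
\end{proof}

\noindent
The subcubes $H_X$ share many vectors. To count their union, we encode vectors
by sets of variables.

\begin{lemma}
\label{l:code}
    There is a bijection $\kappa$ from $\{0, 1\}^V$ to the subsets of $V$ such that
    for every nonempty $X$ and every $\alpha \in H_X$ the set $Y = \kappa(\alpha)$ satisfies
    \begin{equation*}
        |Y| \le |X|, \qquad |Y - y| \le |X - y|, \qquad
        Y \subseteq \{\, \pi(w) : w \text{ meets } X \,\}.
    \end{equation*}
\end{lemma}

\begin{proof}
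For each node $w$ we construct a bijection $\kappa_w$ from assignments to $L(w)$ to
subsets of $L(w)$ that takes $\rho_w$ to $\emptyset$ and the other element of $E_w$ to
$\{\pi(w)\}$. For a leaf this condition defines $\kappa_w$. For an internal node, first
send each assignment to the union of the images of its restrictions to the children.
This is a bijection that maps $E_w$ onto $\{\emptyset, \{\pi(w)\}\}$. Then exchange these
two values if necessary. Let $\kappa$ be the bijection at the root.

Fix $\alpha \in H_X$, and put $X_w = X \cap L(w)$ and $Y_w = \kappa_w(\alpha|_{L(w)})$.
We claim that if $w$ meets $X$, then $|Y_w| \le |X_w|$, $|Y_w - \pi(w)| \le |X_w - \pi(w)|$,
and each element of $Y_w$ equals $\pi(w')$ for a node $w'$ meeting $X$. This is clear if
$Y_w \subseteq \{\pi(w)\}$. Otherwise $w$ is internal and $Y_w$ is the union of the sets
$Y_{w'}$ over its children $w'$. A child that does not meet $X$ is assigned $\rho_{w'}$ and
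contributes nothing. The other children satisfy the claim by induction, and it remains
to add up their inequalities. For the second inequality, use the second one at the
principal child and the first one elsewhere. At the root we have $\pi(w) = y$.
\qed
\end{proof}

\noindent
All our tests for $\bl$ are based on the set
\begin{equation*}
    R = \{\, \alpha : |\kappa(\alpha) - y| < d \,\}, \qquad
    |R| = 2 \upto{N - 1}{d - 1} = \upto{N}{d} - \binom{N - 1}{d}.
\end{equation*}

\begin{lemma}
\label{l:count}
    \textup{(a)} If $|X - y| < d$, then $H_X \subseteq R$.

    \textup{(b)} Let $|X - y| = d$, and suppose that either $X$ is a probe, or $b$ is a
    symbol node and $X \subseteq S$. Then $|H_X \setminus R| \le 2$, and
    $|H_X \setminus R| \le 1$ if $y \notin X$.
\end{lemma}

\begin{proof}
Part (a) is immediate from Lemma~\ref{l:code}. For (b), we first check that
$\pi(w') \in X + y$ for every node $w'$ meeting $X$. If $b$ is a symbol node, then $w'$
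is an ancestor of $y$ or leads to an element of $X$ along principal children.
If $b$ is a prime node, then $|X| = |S| \le d$, so $y \notin X$ and $X = S - y + \pi(w)$.
A node $w'$ meeting $S$ has $L(w') \subseteq S$ or $S \subseteq L(w')$, and hence
$\pi(w') \in S$. Any other node meeting $X$ lies on the path from $w$ to $\pi(w)$.

By Lemma~\ref{l:code}, each $\alpha \in H_X \setminus R$ now satisfies
$\kappa(\alpha) - y = X - y$. This leaves two possibilities for $\kappa(\alpha)$.
If $y \notin X$, the bound $|\kappa(\alpha)| \le |X|$ excludes one of them.
\qed
\end{proof}

\noindent
One small case needs a separate argument.

\begin{lemma}
\label{l:small}
    Suppose that $N = l$, $F$ is prime and $S = \{y\}$. Then some set of $2^N - 1$
    vectors detects all rivals.
\end{lemma}

\begin{proof}
Omit any one vector outside $H_{\{y\}}$, and suppose that a rival $g$ is not detected.
Then $f' = f|_{x = \no c}$ and $g' = g|_{x = \no c}$ differ on exactly one vector.
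Since $g_{\{y\}} = f_{\{y\}}$, the rival depends on $x$ and has the form~\eqref{e:g}.
As $F$ is prime and $m < N$, we have $m = 1$, and $U$ is either $V$ or a singleton.
So $g'$ arises from $F$ by applying a unary function $\tau'$ to the output or to one input,
whereas $f'$ arises by applying a unary function $\tau$ to the input $y$. Neither $\tau$ nor
$\tau'$ is the identity. Also $U \ne \{y\}$, as otherwise agreement on $H_{\{y\}}$ would
give $\tau = \tau'$ and $g = f$.

Applying a constant function makes the number of true vectors even, and applying the
negation preserves its parity. These parities differ for $f'$ and $g'$. Hence one of
$\tau, \tau'$ is the negation and the other is a constant $\gamma$.

Let $U = V$. If $\tau = \gamma$, then $f'$ and $g'$ differ on all vectors with $y = \gamma$.
If $\tau' = \gamma$, then $F$ differs from a constant on one vector and is not prime.
Both are impossible.

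Let $U = \{z\}$ with $z \ne y$. Then $\{y, z\} = \{s, t\}$ and $\{f', g'\} = \{P, Q\}$,
where $P$ is $F$ with the input $s$ negated and $Q$ is $F$ with the input $t$ fixed to $\gamma$.
Within the subcube $t = \gamma$, the set where $P \ne Q$ is invariant under flipping $s$,
so it is empty. Thus $Q$ depends on neither $s$ nor $t$. Since $P$ differs from $Q$ on a
single vector, $\{s, t\}$ is a module of $P$. But $P$ is similar to the prime function $F$,
a contradiction.
\qed
\end{proof}

\section{Main Theorem}
\label{s:th}

\begin{theorem}
\label{t:main}
    Let $l \ge 3$, and let $f$ be read-once over $\bl$ and depend on all its $n$
    variables. Then
    \begin{equation*}
        T_{\bl}(f) \le \upto{n}{l}.
    \end{equation*}
    Equality holds if $f$ is similar to $x_1 \lor \ldots \lor x_n$.
    For $n \ge l + 2$, it holds for no other function.
\end{theorem}

\begin{proof}
Changing the value of the disjunction on one vector with at most $l$ ones gives a
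read-once function over $\bl$: it is the disjunction of a function of at most $l$ variables
with the remaining variables. So every checking test for the disjunction contains all
$\upto{n}{l}$ such vectors. Similar functions have the same value of $T_{\bl}$.

We prove the upper bound by induction on $n$. For $n \le l$ it equals $2^n$ and is trivial.
Let $n > l$. Since $\upto{n}{l} = \upto{N}{l} + \upto{N}{d}$, by~\eqref{e:step} it suffices to
detect all rivals with at most $\upto{N}{d}$ vectors. For the last claim, we must use
fewer vectors when $N \ge d + 2$ and $f$ is not similar to the disjunction.

Let $D$ be the union of $R$, the subcubes $H_X$ for all probes $X$ and, if $b$ is a symbol
node, the subcubes $H_X$ for all $d$-element sets $X \subseteq S - y$. By
Lemmas~\ref{l:detect} and~\ref{l:count}(a), $D$ detects all rivals. We use Lemma~\ref{l:count}
to compare $e = |D \setminus R|$ with $\binom{N - 1}{d}$. Recall that $d \ge 2$ and $N \ge d + 1$.

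\smallskip\noindent
\emph{Case 1: $b$ is a prime node.} Only probes $S - y + \pi(w)$ contribute to $e$, and only
if $|S| = d$. There are then at most $N - d$ of them, so $e \le N - d$. For $N = d + 1$ this
bound equals $\binom{N - 1}{d}$. For $N \ge d + 2$ we have $N - d < N - 1 \le \binom{N - 1}{d}$.

\smallskip\noindent
\emph{Case 2: $b$ is a symbol node, and it has a parent that is not a prime node of arity $l$.}
No probe contributes, and $|S| \le N - 1$. Hence $e \le \binom{N - 2}{d} < \binom{N - 1}{d}$.

\smallskip\noindent
\emph{Case 3: $b$ is a symbol node whose parent is a prime node of arity $l$.}
If $N = d + 1$, Lemma~\ref{l:small} provides a set of $2^N - 1 = \upto{N}{d}$ vectors to be
used instead of $D$. Let $N \ge d + 2$. The outer probe contributes at most two vectors
and $|S| \le N - 2$, so $e \le \binom{N - 3}{d} + 2$. This is less than $\binom{N - 1}{d}$, because
\begin{equation*}
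    \binom{N - 1}{d} - \binom{N - 3}{d} =
    \binom{N - 2}{d - 1} + \binom{N - 3}{d - 1} \ge d + 1 \ge 3.
\end{equation*}

\noindent
\emph{Case 4: $b$ is a symbol node and is the root.} Here $S = V$ and $e \le \binom{N - 1}{d}$.
If the label of $b$ is $\land$ or $\lor$, then $f$ is similar to the disjunction. It remains to
save one vector when the label is $\oplus$ and $N \ge d + 2$.

Negating variables, assume that no leaf is negated. Choose $d$-element sets
$X, X' \subseteq V$ with $|X \setminus X'| = 2$. Let $D'$ consist of the all-ones vector and of
all vectors with at most $d$ ones, except the characteristic vectors of $X$ and $X'$. Then
$|D'| = \upto{N}{d} - 1$ and $H_{\{y\}} \subseteq D'$. Suppose that $D'$ does not detect a
rival $g$. By Lemma~\ref{l:local}, $\delta = (f \oplus g)|_{x = \no c}$ is a nonzero function of
the parities of at most $d$ classes. So it is a polynomial of degree at most $d$ over
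$\mathrm{GF}(2)$. As $\delta$ vanishes on $D'$, only the monomials $\prod_{z \in X} z$ and
$\prod_{z \in X'} z$ can occur in it, and the all-ones vector shows that both do. Thus
\begin{equation*}
    \delta = (z_1 z_2 \oplus z_3 z_4)\, z_5 \cdots z_{d + 2}
\end{equation*}
for distinct variables $z_1, \ldots, z_{d + 2}$. Two of them lie in the same class, so flipping
both must preserve $\delta$. However, flipping any two of these variables changes the
displayed function. Hence $D'$ detects all rivals.
\qed
\end{proof}

\noindent
Together with the known case $l = 2$~\cite{v02,r07}, this determines the Shannon function.

\begin{corollary*}
    For all $l \ge 2$ and $n \ge 1$,
    \begin{equation*}
        T_{\bl}(n) = \binom{n}{0} + \binom{n}{1} + \ldots + \binom{n}{l}.
    \end{equation*}
\end{corollary*}

\section{Smaller Bases}
\label{s:other}

We now lower the exponent for proper subsets of $\bl$. Enlarging a basis cannot
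decrease $T_B(n)$, so each upper bound needs to be proved only for the largest basis
in question.

\begin{theorem}
\label{t:gap}
    Let $l \ge 3$ and $B \subseteq \bl$. If no function in $B$ is similar to $\nu_l$, then
    $T_B(n) = O(n^{l - 1})$. If $B$ contains $\lor$, $\neg$ and a function similar to $\nu_l$,
    then $T_B(n) = (1 + o(1)) \binom{n}{l}$.
\end{theorem}

\begin{proof}
For the second claim, note that for each $l$-element set $X$ the function
$\no{\nu_l(X)} \lor \bigvee_{z \notin X} z$ differs from the disjunction only on the
characteristic vector of $X$. So $T_B(n) \ge \binom{n}{l}$, and Theorem~\ref{t:main} applies.

For the first claim, let $B$ consist of all functions in $\bl$ that are not similar to $\nu_l$.
This basis is closed. By~\eqref{e:step}, it suffices to detect all rivals with $O(n^{d - 1})$
vectors. The set $R$ and the subcubes of the probes fit within this bound. Let $g$ be a rival
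that they do not detect, and take $X$ from Lemma~\ref{l:detect}. By Lemma~\ref{l:count}(a),
$|X| = d$ and $y \notin X$. Hence $b$ is a symbol node and $U \subseteq S - y$.

Suppose that $b$ is labeled with $\land$ or $\lor$. Up to negation, $f_X$ applies this symbol to
the $l$ literals of $X + x$. A vector of $H_X$ in which the literal of some $z \in X$ is neutral
lies in $H_{X - z} \subseteq R$. So $g_X$ differs from $f_X$ exactly on the vector where none of
the $l$ literals is neutral. Then $g_X$, and hence $k \in B$, is similar to $\nu_l$, a contradiction.

Thus $b$ is labeled with $\oplus$. On $H_S$, the difference $(f \oplus g)|_{x = \no c}$ is a
nonzero function of the parities of the $d$ classes. It therefore equals $1$ on at least a
$2^{-d}$ fraction of $H_S$. There are at most $A = 2^{2^d} l^N$ functions of this form. Choose
$t$ vectors from $H_S$ independently and uniformly. The probability that one of these functions
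vanishes on all of them is at most $A (1 - 2^{-d})^t$, which is less than $1$ for some $t = O(n)$.
So $O(n)$ further vectors detect all remaining rivals.
\qed
\end{proof}

\noindent
The exponent $l - 1$ is attained whenever $B$ also contains $B_{l - 1}$.

\begin{theorem}
\label{t:unate}
    Let $l \ge 4$, and let $B \subseteq \bl$ consist of unate functions. Then
    $T_B(n) = O(n^{\lfloor l/2 \rfloor})$. If, in addition, $B$ contains all monotone functions
    in $\bl$, then $T_B(n) = \mathrm{\Theta}(n^{\lfloor l/2 \rfloor})$.
\end{theorem}

\begin{proof}
Put $r = \lfloor l/2 \rfloor \ge 2$. For the lower bound, split the variables into $r$ groups of
size at least $\lfloor n/r \rfloor$, and let $f$ be the conjunction of the disjunctions of the
groups. A minimal true vector of $f$ picks one variable $z_j$ in each group. Changing the value
of $f$ on this vector gives a monotone function of $2r$ arguments: the variables $z_j$ and the
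disjunctions of the other variables in each group. So every checking test contains all these
vectors, and there are at least $\lfloor n/r \rfloor^r$ of them.

For the upper bound, let $B$ be the closed basis of all unate functions in $\bl$. All read-once
functions over $B$ are unate, so we may assume that $f$ is monotone. Choosing all inner
functions monotone, we get a tree of $f$ with unnegated leaves and monotone labels. We use this
tree in Section~\ref{s:notation}, and \emph{all nodes in this proof belong to it}.
By~\eqref{e:step}, it suffices to detect all rivals with $O(n^{r - 1})$ vectors. The probes
require only $O(n)$ vectors, so consider a rival $g$ that passes them.

The function $g$ is unate, and each variable is relevant to some projection that $g$ shares with
$f$. Hence $g$ is monotone. Therefore $g$ differs from $f$ on a minimal true vector or on a maximal
false vector of $f$, necessarily one with $x = \no c$. We construct $O(n^{r - 1})$ vectors that
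detect all rivals of the first kind. The second kind is treated dually, exchanging $0$ with $1$
and $\land$ with $\lor$.

Let $\alpha$ be a minimal true vector of $f$ with $g(\alpha) = 0$. Use~\eqref{e:g}
and~\eqref{e:f}, normalized so that the inner function $\varphi(x, u_1, \ldots, u_m)$ is monotone
in the variables of $U + x$. Then $G$ is monotone, so $\varphi = 1$ and $k = 0$ on $\alpha$.
We observe that
\begin{itemize}
\item[$(*)$] $g(\alpha') = 0$ for every minimal true vector $\alpha'$ of $f$ that gives
    $x, u_1, \ldots, u_m$ the same values as $\alpha$.
\end{itemize}
Indeed, $\varphi = 1$ on $\alpha'$, so setting all of $U + x$ to $0$ makes $\alpha'$ strictly
smaller. By minimality $G(0, Z) = 0$ on $\alpha'$, and $k = 0$ there as well.

Regard $\{x\}$ as one more class. We then have at most $l$ classes, and by~\eqref{e:f} they and
their union $U + x$ are modules of $f$. Let $v_0$ be the lowest node with $U + x \subseteq L(v_0)$.
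Call a node in the subtree of $v_0$ \df{split} if it meets at least two classes. The split nodes
form a subtree with root $v_0$, which contains $b$ by Lemma~\ref{l:local}. By
Proposition~\ref{p:mod}, every class is a union of children of a split node, and $L(v)$ is a union
of classes for every split node $v \ne v_0$. The sets of classes met by the split nodes are
distinct and do not overlap, so there are fewer than $l$ split nodes.

The minimal true vectors of $f$ are generated by the following process. Select the root.
A selected $\land$-node selects all its children, a selected $\lor$-node selects one child, and a
selected prime node selects a minimal set of children that makes its label true. The selected
leaves are set to $1$ and the others to $0$; a node then has value $1$ iff it is selected.
Independently of $g$, fix a \df{standard} choice at each internal node, such that every ancestor
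of $x$ chooses the child leading to $x$, possibly among others.

Form $\alpha'$ by keeping the choices of $\alpha$ at split nodes and making the standard choices
elsewhere. The node $v_0$ is selected in $\alpha$ because $\varphi = 1$, and in $\alpha'$ because it
is an ancestor of $x$. So the same children of split nodes are selected in both, and
$g(\alpha') = 0$ by $(*)$.

The selected split nodes form a tree $K$ with root $v_0$. Call its leaves \df{tips}. Different
tips meet disjoint sets of at least two classes, so there are at most $r$ tips. The vector $\alpha'$
can be recovered, without knowing $g$, from one node per tip and $O(1)$ further bits. The node
recorded for a tip is its selected child if the tip is an $\lor$-node, and the tip itself
otherwise. The further bits say which of these options applies, give the distance from the first
tip to $v_0$, and list the choices at the prime nodes of $K$. This determines $K$, and with it the
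choice at each $\lor$-node of $K$ that is not a tip. Hence $O(n^{r - 1})$ vectors cover all cases
with fewer than $r$ tips.

Suppose that there are exactly $r$ tips. Then $v_0$ is not a tip. As $l \le 2r + 1$, each tip
contains at most three classes, and at most one class lies outside the tips. The node $b$ meets
at least two classes and has only leaves as children, so it lies in the subtree of some tip $w$.
We show that $O(1)$ bits suffice in place of the node recorded for $w$.

Let $w = b$. If $b$ is an $\lor$-node, then $c = 0$ and $x = 1$, so the selected child is $x$.
Otherwise the recorded node is $b$.

Let $w \ne b$. Then $L(b)$ consists of two classes, $w$ is the parent of $b$, and
$L(w) \setminus L(b)$ is the third class. If $w$ is not an $\lor$-node, the recorded node is this
parent. If it is an $\lor$-node, then, being a tip, it selects a sibling of $b$. Let it select
instead a sibling fixed in advance, with standard choices below. This preserves the values of
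$x, u_1, \ldots, u_m$, so $(*)$ applies to the new vector.

Thus $O(n^{r - 1})$ vectors cover the case of $r$ tips too.
\qed
\end{proof}

\section{Discussion}
\label{s:conc}

Theorem~\ref{t:main} says that no read-once function over $\bl$ is harder to test than the
disjunction, whose shortest test is a Hamming ball of radius $l$. The saving over~\cite{ch12}
has two sources. Lemma~\ref{l:local} restricts the sets of variables for which a relevance
hypercube is needed. Lemma~\ref{l:code} shows that coordinated hypercubes of dimension at most $d$,
like those of the disjunction, fit into a ball of radius $d$ after a relabeling of the vectors.
The theorem of~\cite{ch12}, in contrast, allows the hypercubes to be chosen independently of
one another.

Two questions are left open. We have not described all extremal functions for $n = l + 1$.
Also, Theorems~\ref{t:gap} and~\ref{t:unate} do not give the order of growth of $T_B(n)$ for
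every finite basis. In particular, we do not know whether it is an integer power of $n$
whenever $B$ contains $\land$, $\lor$ and $\neg$.

\end{document}
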